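\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\etal}{\emph{et al.}}
\newcommand{\omm}{\mathtt{OMM}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wbar}{\bar{\mathbf{w}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\set}[1]{\left\{#1\right\}}

\begin{document}

\title{Matroid Bandits: A Short Regret Analysis by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a matroid bandit, a learner repeatedly picks a basis of a matroid and observes the random weights of its items. Kveton, Wen, Ashkan, Eydgahi, and Eriksson proved a logarithmic regret bound for the algorithm that picks the basis greedily by upper confidence bounds. Their proof pairs the chosen items with the optimal ones and then accounts for every pair. We give a proof that needs no pairing. The greedy basis remains a maximum-weight basis when all confidence bounds are rounded down to the means of the optimal items. This splits the regret into terms that involve one item each, and Hoeffding's inequality bounds these terms directly. We recover the gap-dependent and gap-free bounds in full, for the same algorithm and with smaller constants.
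\end{abstract}

\section{Introduction}
\label{sec:introduction}

Spanning trees, transversals, and subsets of a fixed size are all bases of matroids, and the heaviest basis can be found greedily. When the weights of the items are random and their means must be learned, the problem becomes a \emph{matroid bandit}. Kveton \etal~\cite{kveton14matroid} introduced this model along with an algorithm, \emph{Optimistic Matroid Maximization} ($\omm$). Their main theorem says that the regret of $\omm$ in $n$ episodes is $O(L (1/\Delta) \log n)$, where $L$ is the number of items and $\Delta$ is the smallest positive gap between an optimal and a suboptimal item.

The difficulty of the theorem is to avoid a factor of $K$, the size of a basis. For general families of feasible sets, this factor is necessary \cite{kveton15tight}. The original proof avoids it by constructing, in each episode, a bijection between the chosen and optimal bases. The partner of an item changes over time, so the proof has to track all pairs of items and then recombine their contributions.

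This paper makes two contributions. First, we replace the bijection by a fixed nondecreasing function, which rounds a number down to the mean of an optimal item. The greedy method sees only the order of its input, so its output is also optimal for the rounded confidence bounds. After rounding, the confidence bound of a suboptimal item exceeds its mean either by a whole gap or not at all. This is what makes the regret logarithmic. The rounding is used only in the analysis.

Second, the shorter argument gives a stronger bound. The leading constant drops from $16$ to $9$, and the additive term from $O(KL)$ to $O(L)$. We rely on just two textbook facts, the correctness of the greedy method and Hoeffding's inequality.

Throughout, $A - B$ is a set difference, $A + e$ means $A \cup \set{e}$, and logarithms are natural.

\section{Matroids}
\label{sec:matroids}

Let $E = \set{1, \dots, L}$ be a set of items. A \emph{matroid} on $E$ is given by a nonempty family $\cI$ of \emph{independent} subsets of $E$ that is closed under taking subsets and has the \emph{augmentation property}: if $X, Y \in \cI$ and $|X| > |Y|$, then $Y + e \in \cI$ for some $e \in X - Y$. The maximal independent sets are the \emph{bases}, and $K$ is their common size. For $\bv \in \mathbb{R}^L$, put $f(A, \bv) = \sum_{e \in A} \bv(e)$.

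Given an ordering $e_1, \dots, e_L$ of the items, the \emph{greedy method} scans them in turn and keeps each item that leaves the kept set independent. Its output is a basis, with the following classical guarantee \cite{gale68,edmonds71}.

\begin{lemma}[greedy method]
\label{lem:greedy}
Let $A$ be the output of the greedy method on $e_1, \dots, e_L$. If $\bv(e_1) \geq \dots \geq \bv(e_L) \geq 0$, then $f(A, \bv) \geq f(B, \bv)$ for all $B \in \cI$.
\end{lemma}

The usual short proof is recalled in the Appendix.

\section{Matroid Bandits}
\label{sec:bandits}

The model and the algorithm in this section are those of \cite{kveton14matroid}.

\subsection{Model}

The weight vectors $\bw_0, \bw_1, \dots$ are i.i.d.\ samples from an unknown distribution on $[0,1]^L$ with mean $\wbar$. The entries of one vector may be dependent, and the means may have ties. The learner knows the matroid and starts by observing all of $\bw_0$. In episode $t \geq 1$, it picks a basis $A^t$ and then sees $\bw_t(e)$ for $e \in A^t$.

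Fix a basis $A^\ast$ that maximizes $f(\cdot, \wbar)$. Since $A^t$ is independent of $\bw_t$, the \emph{expected cumulative regret} is
\begin{align}
  R(n)
  = \mathbb{E} \sum_{t=1}^n \big[f(A^\ast, \bw_t) - f(A^t, \bw_t)\big]
  = \mathbb{E} \sum_{t=1}^n \big[f(A^\ast, \wbar) - f(A^t, \wbar)\big].
  \label{eq:regret}
\end{align}
We assume that $0 < K < L$, as otherwise there is only one basis and no regret.

\subsection{Algorithm}

Let $T_e(t)$ count the observations of item $e$ in episodes $0, \dots, t$, and let $\hat{w}_{e,s}$ be the average of its first $s$ observations. In episode $t$, $\omm$ forms the \emph{upper confidence bounds (UCBs)}
\begin{align}
  U_t(e) = \hat{w}_{e, T_e(t-1)} + c_{t-1, T_e(t-1)},
  \qquad c_{t,s} = \sqrt{2 \log(t) / s}.
  \label{eq:ucb}
\end{align}
It sorts the items by decreasing UCB, with ties broken arbitrarily, and takes $A^t$ to be the output of the greedy method.\footnote{The radius in episode $1$ contains $\log 0$, and we read it as $c_{0,1} = 0$. Every finite value gives the same ordering. An arbitrary first ordering is covered as well, by taking $U_1 \equiv 0$, because the proofs use only $U_1(e) \leq \hat{w}_{e,1}$.}

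To define $\hat{w}_{e,s}$ for all $s$, we regard every item as observed in every episode after the horizon $n$. The successive observations of one item are i.i.d., as checked in the Appendix, so Hoeffding's inequality \cite{hoeffding63} takes the following form.

\begin{lemma}[Hoeffding's inequality]
\label{lem:hoeffding}
For any $e \in E$, $s \geq 1$, and $\varepsilon \geq 0$, each of the events $\hat{w}_{e,s} > \wbar(e) + \varepsilon$ and $\hat{w}_{e,s} < \wbar(e) - \varepsilon$ has probability at most $\exp(-2 s \varepsilon^2)$.
\end{lemma}

\section{Analysis}
\label{sec:analysis}

We first fix notation and recall the bound to be proved. Next we round the UCBs, which decomposes the regret of an episode over single items. We then derive both upper bounds, and finally compare the proof with the original one.

\subsection{Notation}

Write $A^\ast = \set{a^\ast_1, \dots, a^\ast_K}$ with $\wbar(a^\ast_1) \geq \dots \geq \wbar(a^\ast_K)$. These items are \emph{optimal} and all others are \emph{suboptimal}. The \emph{gaps} of a suboptimal item $e$ are
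\begin{align*}
  \Delta_{e,k} = \wbar(a^\ast_k) - \wbar(e), \qquad k = 1, \dots, K,
\end{align*}
and $K_e$ is the number of them that are positive. Let $S$ be the set of suboptimal items with $K_e \geq 1$, which are the items for which the smallest positive gap $\Delta_{e,K_e}$ exists. The main theorem of Kveton \etal~\cite[Theorem 2]{kveton14matroid} is
\begin{align}
  R(n) \leq \sum_{e \in S} \frac{16}{\Delta_{e,K_e}} \log n
  + \frac{4}{3} \pi^2 \sum_{e \in S} \sum_{k=1}^{K_e} \Delta_{e,k}.
  \label{eq:original}
\end{align}

\subsection{Regret Decomposition}

Let $z$ be a suboptimal item with the smallest mean. We round each UCB down to the mean of an optimal item, but never go below $\wbar(z)$:
\begin{align}
  V_t(e) = \max \Big( \set{\wbar(z)} \cup
  \set{\wbar(a) : a \in A^\ast, \ \wbar(a) \leq U_t(e)} \Big).
  \label{eq:rounding}
\end{align}

\begin{theorem}
\label{thm:decomposition}
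In every episode $t$,
\begin{align}
  f(A^\ast, \wbar) - f(A^t, \wbar) \leq
  \sum_{a \in A^\ast - A^t} \big[\wbar(a) - V_t(a)\big] +
  \sum_{e \in A^t - A^\ast} \big[V_t(e) - \wbar(e)\big].
  \label{eq:decomposition}
\end{align}
\end{theorem}
\begin{proof}
The right side minus the left side equals $f(A^t, V_t) - f(A^\ast, V_t)$. Since $U_t(e) \geq U_t(e')$ implies $V_t(e) \geq V_t(e') \geq 0$, the ordering used by $\omm$ also sorts $V_t$. So the difference is nonnegative by Lemma~\ref{lem:greedy}.
\end{proof}

We call each bracket in \eqref{eq:decomposition} a \emph{charge} to its item. The matroid plays no further role.

\subsection{Upper Bounds}

\begin{theorem}[gap-dependent bound]
\label{thm:gap-dependent}
For every $n \geq 1$, the regret of $\omm$ satisfies
\begin{align}
  R(n) \leq \sum_{e \in S} \frac{9}{\Delta_{e,K_e}} \log n
  + \sum_{e \in S} \Delta_{e,1}
  + 3 \sum_{k=1}^{K_z} \Delta_{z,k}.
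  \label{eq:main}
\end{align}
In particular, \eqref{eq:original} holds.
\end{theorem}
\begin{proof}
By \eqref{eq:regret} and Theorem~\ref{thm:decomposition}, it suffices to bound the expected sum of the positive charges to each item.

\medskip\noindent\emph{Optimal items.}
Let $a = a^\ast_k$. By \eqref{eq:rounding}, a charge to $a$ is at most $\wbar(a) - \wbar(z) = \Delta_{z,k}$, and it is positive only if $U_t(a) < \wbar(a)$. For $t \geq 3$, this event has probability at most $t (t-1)^{-4}$, by Lemma~\ref{lem:hoeffding} and a union bound over the $t$ possible values of $T_a(t-1)$. The expected number of episodes in which it occurs is therefore at most
\begin{align*}
  2 + \sum_{t \geq 3} \frac{t}{(t-1)^4}
  = 2 + \sum_{j \geq 2} \left(\frac{1}{j^3} + \frac{1}{j^4}\right)
  \leq 2 + \frac{1}{2} + \frac{1}{3} < 3.
\end{align*}
So $a^\ast_k$ contributes at most $3 \Delta_{z,k}$ if $k \leq K_z$, and nothing otherwise.

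\medskip\noindent\emph{Suboptimal items.}
A suboptimal item $e$ is charged only when it is chosen, and hence at most once for each value $s \in \set{1, \dots, n}$ of its counter $T_e(t-1)$. Suppose that the charge at $s$ is positive. Then $V_t(e) > \wbar(e) \geq \wbar(z)$, so $V_t(e) = \wbar(a^\ast_k) \leq U_t(e)$ for some $k \leq K_e$. Thus $e \in S$, the charge equals $\Delta_{e,k}$, and
\begin{align}
  \Delta_{e,K_e} \leq \Delta_{e,k} \leq U_t(e) - \wbar(e)
  \leq \hat{w}_{e,s} - \wbar(e) + c_{n,s}.
  \label{eq:charge}
\end{align}

Call $s$ \emph{bad} if $\hat{w}_{e,s} - \wbar(e) > c_{n,s} / 2$, and \emph{good} otherwise. By Lemma~\ref{lem:hoeffding}, each of the $n$ values of $s$ is bad with probability at most $1/n$. No charge exceeds $\Delta_{e,1}$, so the bad values contribute at most $\Delta_{e,1}$ in expectation.

At a good value $s$, \eqref{eq:charge} places a positive charge between $\Delta_{e,K_e}$ and $\frac{3}{2} c_{n,s} = b / \sqrt{s}$, where $b = \sqrt{(9/2) \log n}$. This forces $s \leq (b / \Delta_{e,K_e})^2$. Since $\sum_{1 \leq s \leq x} 1/\sqrt{s} \leq 2 \sqrt{x}$ for all real $x \geq 0$, the good values contribute at most
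\begin{align*}
  \sum_{1 \leq s \leq (b / \Delta_{e,K_e})^2} \frac{b}{\sqrt{s}}
  \leq \frac{2 b^2}{\Delta_{e,K_e}}
  = \frac{9}{\Delta_{e,K_e}} \log n.
\end{align*}

Adding the contributions of all items gives \eqref{eq:main}. Each of the sums $\sum_{e \in S} \Delta_{e,1}$ and $\sum_{k \leq K_z} \Delta_{z,k}$ is a part of the double sum in \eqref{eq:original}. As $9 \leq 16$ and $1 + 3 \leq \frac{4}{3} \pi^2$, inequality \eqref{eq:original} follows.
\end{proof}

The same charges yield a bound that does not depend on the gaps.

\begin{theorem}[gap-free bound]
\label{thm:gap-free}
For every $n \geq 1$, the regret of $\omm$ satisfies
\begin{align*}
  R(n) \leq \sqrt{18 K (L - K) n \log n} + L + 2K.
\end{align*}
\end{theorem}
\begin{proof}
All gaps are at most $1$, so the optimal items and the bad values in the previous proof contribute at most $3K + (L - K)$. A suboptimal item $e$ that is chosen $N_e$ times is charged at $s = 1, \dots, N_e$, so its good values contribute at most $2 b \sqrt{N_e}$. There are $L - K$ such items and $\sum_e N_e \leq K n$. By the Cauchy--Schwarz inequality, $\sum_e 2 b \sqrt{N_e} \leq 2 b \sqrt{(L - K) K n}$, and $4 b^2 = 18 \log n$.
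\end{proof}

\subsection{Summary of Theoretical Results}

Theorem~\ref{thm:gap-dependent} implies the original bound \eqref{eq:original} on every instance and at every horizon, and its additive term is at most $L + 2K$. Theorem~\ref{thm:gap-free} implies the original gap-free bound $8 \sqrt{K L n \log n} + \frac{4}{3} \pi^2 K L$ \cite[Theorem 3]{kveton14matroid}.

The proof of \eqref{eq:original} in \cite{kveton14matroid} has three stages, each with its own lemma, and none of them is needed here. The first builds a bijection by a sequence of basis exchanges. In its place, we use that rounding preserves order. The second assigns a threshold to every pair $(e, k)$ and controls the pair by a union bound over the episode and the counters of both items. Here every event concerns a single item. The third finds the worst way to divide the selections of $e$ among its partners and bounds the result by a telescoping inequality. Here there are no partners, and we only sum $1/\sqrt{s}$.

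\section{Related Work}
\label{sec:related}

The closest work is that of Kveton \etal~\cite{kveton14matroid}, to whom the model, the algorithm, and the bound \eqref{eq:original} are due. Their extension to polymatroids \cite{kveton14polymatroid} replaces the bijection with fractional exchanges along a chain of intermediate bases, and keeps the other two stages. Chosen items are also paired with optimal ones in the analysis of Thompson sampling by S.~Wang and Chen~\cite{wang18thompson}, and in that of the sublinear-time algorithm of Tzeng \etal~\cite{tzeng24}. A suitable bijection can be quoted from Brualdi's exchange theorem \cite{brualdi69}, but this imports the construction and does not remove it.

Talebi and Proutiere~\cite{talebi16} attain the asymptotically optimal regret for Bernoulli weights with a different index. Delage and Gaudel~\cite{delage25} and Nguyen and Dam~\cite{nguyen26} design algorithms that make few independence queries. These three papers compare a suboptimal item only with the optimal items that it can replace, which may give larger gaps than $\Delta_{e,K_e}$. We do not pursue this refinement.

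Several of our ingredients are known. That one greedy basis is optimal for all weights with a given order goes back to Gale~\cite{gale68} and Edmonds~\cite{edmonds71}. Tzeng \etal~\cite{tzeng24} combine this fact with a geometric rounding of the estimates and radii, in order to save computation. With $U_t$ in place of $V_t$, inequality \eqref{eq:decomposition} is the standard first step for combinatorial semi-bandits \cite{kveton15tight}. The union bound for the optimal items is that of Auer \etal~\cite{auer02}, and indexing the deviations of a suboptimal item by its counter is a textbook device \cite{lattimore20}.

Summing confidence radii only while they exceed a threshold is the idea behind the reverse amortization of Q.~Wang and Chen~\cite{wang17} and the clipping of Simchowitz and Jamieson~\cite{simchowitz19}. In general semi-bandits, the threshold is of the order of a gap divided by $K$. The step that we have not seen elsewhere is the rounding \eqref{eq:rounding}, which raises the threshold to the whole gap on a matroid.

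\section{Conclusions}
\label{sec:conclusions}

The regret bounds of $\omm$ follow from applying the correctness of the greedy method to rounded UCBs and then treating each item separately. The argument also shows where the factor of $K$ is saved. A general optimistic algorithm maximizes the sum of the UCBs, whereas a greedy basis maximizes the sum of every nondecreasing function of them at once.

Theorem~\ref{thm:decomposition} is deterministic and does not use the form of the index \eqref{eq:ucb}. It therefore holds for any policy that runs the greedy method on item scores, including KL-based indices and posterior samples. We have not examined whether it shortens the rest of the analysis of those policies.

\appendix

\section{Technical Lemmas}
\label{sec:lemmas}

Both arguments below are standard and are included for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
For $x \geq 0$, the set $E_x = \set{e : \bv(e) > x}$ is an initial segment of the ordering. Hence $A \cap E_x$ is a maximal independent subset of $E_x$, and the augmentation property gives $|A \cap E_x| \geq |B \cap E_x|$. Therefore
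\begin{align*}
  f(A, \bv) = \int_0^\infty |A \cap E_x| \, dx
  \geq \int_0^\infty |B \cap E_x| \, dx = f(B, \bv). \tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
Whether the $j$-th observation of $e$ takes place in episode $t$ is decided before $\bw_t$ is drawn, and in that case the earlier observations are already fixed. So, given the earlier observations, the $j$-th one has the law of $\bw_0(e)$. Thus $\hat{w}_{e,s}$ is an average of $s$ i.i.d.\ variables in $[0,1]$ with mean $\wbar(e)$, and the claim is Hoeffding's inequality \cite[Theorem 1]{hoeffding63}.
\end{proof}

\end{document}
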